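\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newenvironment{remark}{\par\smallskip\noindent{\bf Remark:} }{\par\smallskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}

\begin{document}
\title{\Large Spectral Norm of Random Kernel Matrices via Row Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A kernel method sees its data through the kernel matrix, and the largest eigenvalue of this matrix enters many guarantees in learning and privacy. Kasiviswanathan and Rudelson (2015) gave non-asymptotic bounds on this eigenvalue for polynomial and Gaussian kernels evaluated on $n$ independent subgaussian vectors in $\R^d$.

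We give a short, self-contained proof of their two theorems. It rests on the fact that the norm of a symmetric matrix lies between its average row sum and its largest absolute row sum. The proof uses no nets and no conditioning, and it quotes no tail bound other than Markov's inequality. It also gives more. The polynomial bound holds without independence or centering, and the Gaussian upper bound, under the normalization implicit in the original, holds down to the optimal value of the kernel parameter.

With one further step we prove the sharper bound $O(d^p+d^{p/2}n)$ for polynomial kernels of fixed degree $p$, which was announced in the same paper without proof. This bound raises the noise level that their reconstruction attack on kernel ridge regression provably tolerates.
\end{abstract}

\section{Introduction}
Kernel methods turn linear learning algorithms into nonlinear ones by replacing inner products with the values of a {\em kernel function} $\kappa$~\cite{SS01}. On a sample $\x_1,\dots,\x_n\in\R^d$, such an algorithm works with the $n\times n$ {\em kernel matrix} $K_{ij}=\kappa(\x_i,\x_j)$. Two standard examples are the polynomial kernel $(a\langle\x_i,\x_j\rangle+b)^p$ and the Gaussian kernel $\exp(-a\|\x_i-\x_j\|^2)$.

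When the sample is random, $K$ is a random matrix with dependent entries. Kasiviswanathan and Rudelson~\cite{KR15} estimated its spectral norm for independent centered subgaussian vectors. Their main result consists of two theorems, whose conclusions hold with exponentially high probability. The first says that $\|K\|=O(d^pn)$ for the polynomial kernel, provided $n\le\exp(C_1d)$. The second concerns the Gaussian kernel. There $\|K\|$ is of order $n$ when $a=O(1/d)$, while $\|K\|<2$ when the coordinates are independent, $n\le\exp(C_1d)$, and $a\ge(2+\delta)\frac{\log n}{d}$.

In this paper, we derive both theorems by comparing $\|K\|$ with the row sums of $K$. For the polynomial upper bound and the Gaussian lower bound, this gives deterministic inequalities that involve only the lengths $\|\x_i\|$, so the dependence among the entries never has to be examined. The lengths are controlled by averaging over the unit ball. The Gaussian upper bound needs only a fourth moment calculation.

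Our Theorems~\ref{thm:poly} and~\ref{thm:rbf} correspond to the theorems with the same numbers in the arXiv version of~\cite{KR15}, and they are stronger in three ways. The polynomial bound needs neither independence nor centering. The Gaussian lower bound fails with probability at most $e^{-nd}$ in place of $e^{-cn}$. In the Gaussian upper bound, the factor $2+\delta$ can be lowered to $1+\delta$, which is optimal. The printed statement of this last bound leaves out a normalization that its proof uses and without which it is false. We make the normalization explicit before Theorem~\ref{thm:rbf}.

\paragraph{Applications.} The bounds of~\cite{KR15} were developed to show that accurate kernel ridge regression coefficients reveal the sensitive labels of a database. The smaller the bound on $\|K\|$, the more noise the attack is known to survive. A remark in~\cite{KR15} announces, with the proof omitted, that $d^pn$ can be improved to $d^p+d^{p/2}n$. Row sums give this as well (Theorem~\ref{thm:sharp}), and Section~\ref{sec:private} records the consequence for privacy. The proofs of the two main theorems do not use this material.

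\subsection{Comparison with Related Work}
The closest work is~\cite{KR15}, and we know of no other proof of its two theorems. That proof first bounds the length of a subgaussian vector using a net on the sphere, and then proceeds as follows.
\begin{itemize}
\item For the polynomial kernel, it treats the diagonal and the off-diagonal part separately. Each $\langle\x_i,\x_j\rangle$ is estimated by conditioning on $\x_j$ and distinguishing two cases for $\|\x_j\|$, and the estimates are combined through a union bound over pairs and the Frobenius norm. We replace all of this by the Cauchy--Schwarz inequality.
\item For the Gaussian lower bound, it passes to an off-diagonal block, conditions on the lengths and on half of the sample, applies the Paley--Zygmund and Chernoff inequalities, and then removes both conditionings. We replace all of this by Jensen's inequality followed by Markov's inequality.
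\item For the Gaussian upper bound, it quotes a concentration inequality for sums of subexponential variables and again uses the Frobenius norm. Only a lower tail is needed, and we compute it directly. Row sums then save a factor of $2$ in the condition on $a$.
\end{itemize}

Other work on random kernel matrices addresses different questions. El Karoui~\cite{EK10} and Fan and Montanari~\cite{FM19} studied the regime in which $n$ and $d$ grow proportionally. Amini and Razaee~\cite{AR21} bounded $\|K-\E K\|$ for the linear kernel, and for Lipschitz kernels when the data satisfy a concentration property stronger than being subgaussian. Kaushik~\emph{et al.}~\cite{KRM25} bounded $\E\|K\|$ for general kernels and i.i.d.\ data by decoupling and the noncommutative Khintchine inequality. Their bound applies much more widely than ours, but it carries logarithmic factors and is a bound in expectation.

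Our ingredients are elementary and have precedents. The row sum inequalities are classical~\cite{HJ13}. The idea of bounding a subgaussian vector by averaging over directions, instead of using a net, appears in Hsu~\emph{et al.}~\cite{HKZ12} with a Gaussian average, in Zhivotovskiy~\cite{Z24} in variational form, and in Liu~\emph{et al.}~\cite{LPC25}, building on Altschuler and Talwar~\cite{AT22}, with a spherical average. These arguments give better constants than our Lemma~\ref{lem:norm}. Our variant starts directly from the $\psi_2$-norm and evaluates no integral. It compares a convex body with a shrunken copy of itself, a device familiar from Blum and Kalai's analysis of universal portfolios~\cite{BK99}. The lower tail calculation in Theorem~\ref{thm:rbf} is Maurer's~\cite{M03}, and we reproduce it in full. Theorem~\ref{thm:sharp} uses the standard method of truncating before taking exponential moments.

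\section{Preliminaries}
\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean norm of a vector and for the spectral norm of a matrix. The closed unit ball of $\R^d$ is $B$, the $n\times n$ identity matrix is $\mathbb{I}_n$, and logarithms are natural.

\subsection{Background on Kernel Matrices}
Given $\x_1,\dots,\x_n\in\R^d$, we study two symmetric $n\times n$ matrices.
\begin{itemize}
\item[{\bf (1)}] {\bf Polynomial Kernel}: $(K_p)_{ij}=(a\langle\x_i,\x_j\rangle+b)^p$, where $p\ge1$ is an integer and $a,b\in\R$ are not both zero.
\item[{\bf (2)}] {\bf Gaussian Kernel}: $(K_g)_{ij}=\exp(-a\|\x_i-\x_j\|^2)$, where $a>0$.
\end{itemize}
Every real symmetric $n\times n$ matrix $K$ satisfies
\begin{equation}\label{eqn:rows}
\frac1n\sum_{i,j}K_{ij}\;\le\;\|K\|\;\le\;\max_i\sum_j|K_{ij}|.
\end{equation}
For the left inequality, evaluate the quadratic form of $K$ at $(1,\dots,1)/\sqrt n$. For the right one, read an eigenvalue equation $K\vv=\lambda\vv$ at a coordinate where $|v_i|$ is largest.

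\subsection{Background on Subgaussian Random Vectors}
\begin{definition}[Subgaussian Vector]\label{def:sub}
Let $L>0$. A random vector $\x\in\R^d$ is $L$-subgaussian if
\[ \E\exp\left(\langle\x,\uu\rangle^2/L^2\right)\le2\qquad\text{for every }\uu\in B. \]
\end{definition}
This says exactly that $\|\x\|_{\psi_2}\le L$ in the notation of~\cite{KR15}. The constants in that paper depend on $L$ implicitly, and we display the dependence.

\section{Largest Eigenvalue of Kernel Matrices from Row Sums}
We first bound the lengths of the sample vectors. Throughout this section,
\[ R=4L^2(3d+\log n). \]

\begin{lemma}\label{lem:norm}
Let $\x_1,\dots,\x_n\in\R^d$ be $L$-subgaussian. Then $\E\exp(\|\x_i\|^2/4L^2)\le e^{2d}$ for each $i$, and $\Pr[\max_i\|\x_i\|^2>R]\le e^{-d}$.
\end{lemma}
\begin{proof}
Let $f\ge0$ be a convex function on $\R^d$ and let $\vv$ be a unit vector. The ball of radius $1/2$ centered at $\vv/2$ lies in $B$ and takes up a $2^{-d}$ fraction of its volume. By Jensen's inequality, the average of $f$ over this smaller ball is at least $f(\vv/2)$. Hence, for $\uu$ uniform in $B$,
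\begin{equation}\label{eqn:ball}
f(\vv/2)\le2^d\,\E_{\uu}f(\uu).
\end{equation}
Take $f(\uu)=\exp(\langle\x_i,\uu\rangle^2/L^2)$ and $\vv$ with $\x_i=\|\x_i\|\vv$, and then average over $\x_i$:
\[ \E\exp(\|\x_i\|^2/4L^2)\le2^d\,\E_{\uu}\E_{\x_i}\exp(\langle\x_i,\uu\rangle^2/L^2)\le2^{d+1}\le e^{2d}. \]
By Markov's inequality and a union bound, $\Pr[\max_i\|\x_i\|^2>R]\le n\exp(2d-R/4L^2)=e^{-d}$.
\end{proof}

\paragraph{Polynomial Kernel.} An inner product is at most the product of two lengths, so the lemma already controls every entry of $K_p$.

\begin{theorem}\label{thm:poly}
Let $\x_1,\dots,\x_n\in\R^d$ be $L$-subgaussian, not necessarily independent or centered. Suppose that $n\le\exp(C_1d)$, where $C_1>0$ is arbitrary, and let $C_0=8L^2(3+C_1)$. Then
\[ \Pr\left[\|K_p\|\ge C_0^p|a|^pd^pn+2^{p+1}|b|^pn\right]\le e^{-d}. \]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:norm} and the Cauchy--Schwarz inequality, with probability at least $1-e^{-d}$ we have $|\langle\x_i,\x_j\rangle|\le R$ for all $i,j$. In that case~\eqref{eqn:rows} and $2R\le C_0d$ give
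\[ \|K_p\|\le n(|a|R+|b|)^p\le2^{p-1}n\left(|a|^pR^p+|b|^p\right)<C_0^p|a|^pd^pn+2^{p+1}|b|^pn. \qedhere \]
\end{proof}

\paragraph{Gaussian Kernel.} Here we use both sides of~\eqref{eqn:rows}. The average row sum is large when the points are close on average, and every row sum is small when all the points are far apart.

Two conditions that are implicit in Part~c) of~\cite[Theorem~3.3]{KR15} have to be stated. First, the data need a scale: the vectors $\x_1=\dots=\x_n=0$ have independent centered subgaussian coordinates, and yet $\|K_g\|=n$. The proof in~\cite{KR15} treats $\|\x_i-\x_j\|^2\le(1-\zeta)d$ as a deviation of at least $\zeta d$ below the mean, which presumes that $\E\|\x_i-\x_j\|^2\ge d$. We assume exactly this. It holds whenever all coordinates have variance at least $1/2$, and in particular for isotropic vectors. Second, the constant in $n\le\exp(C_1d)$ must be small, as the final union bound in~\cite{KR15} also requires. Indeed, among $n>2^d$ vectors in $\{-1,1\}^d$ two coincide, which forces $\|K_g\|\ge2$.

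\begin{theorem}\label{thm:rbf}
Let $\x_1,\dots,\x_n\in\R^d$ be independent and $L$-subgaussian.
\begin{itemize}
\item[a)] $\|K_g\|\le n$.
\item[b)] Let $c_1>0$ be arbitrary and let $c_0=\exp(-24L^2c_1)$. If $a\le c_1/d$, then $\Pr[\|K_g\|\ge c_0n]\ge1-e^{-nd}$.
\item[c)] Suppose that each $\x_i$ has independent coordinates and that $\E\|\x_i-\x_j\|^2\ge d$ for $i\ne j$. Let $0<\zeta<1$ and $c=1/(128L^4)$. If $n\le\exp(c\zeta^2d/2)$ and $a\ge\frac{\log n}{(1-\zeta)d}$, then $\Pr[\|K_g\|\ge2]\le\exp(-c\zeta^2d)$.
\end{itemize}
\end{theorem}
The single choice $\zeta=1/2$ covers the range $a\ge(2+\delta)\frac{\log n}{d}$ of~\cite{KR15} for every $\delta>0$, with $C_1=c/8$.

\begin{proof}
Part a) follows from~\eqref{eqn:rows}, since the entries lie in $[0,1]$.

For Part b), note that $\sum_{i,j}\|\x_i-\x_j\|^2=2n\sum_i\|\x_i\|^2-2\|\sum_i\x_i\|^2$. So~\eqref{eqn:rows} and Jensen's inequality give
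\begin{equation}\label{eqn:jensen}
\frac{\|K_g\|}{n}\ge\frac1{n^2}\sum_{i,j}e^{-a\|\x_i-\x_j\|^2}
\ge\exp\Big(-\frac a{n^2}\sum_{i,j}\|\x_i-\x_j\|^2\Big)
\ge\exp\Big(-\frac{2a}n\sum_i\|\x_i\|^2\Big).
\end{equation}
By independence and Lemma~\ref{lem:norm}, $\E\exp(\sum_i\|\x_i\|^2/4L^2)\le e^{2nd}$. By Markov's inequality, $\sum_i\|\x_i\|^2\le12L^2nd$ with probability at least $1-e^{-nd}$, and then the right side of~\eqref{eqn:jensen} is at least $c_0$.

For Part c), fix $i\ne j$ and let $\z=\x_i-\x_j$, which has independent coordinates $z_k$. Every coordinate $x$ of $\x_i$ or $\x_j$ has $\E x^4\le2L^4$, by Definition~\ref{def:sub} and the inequality $e^t\ge1+t^2/2$ for $t\ge0$. Since $(x-y)^4\le8(x^4+y^4)$, it follows that $\E z_k^4\le32L^4$. Using $e^{-t}\le1-t+t^2/2$ for $t\ge0$, we get for every $s>0$
\[ \E e^{-s\|\z\|^2}\le\prod_{k=1}^d\left(1-s\,\E z_k^2+16L^4s^2\right)\le\exp\left(-sd+16L^4s^2d\right). \]
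Markov's inequality with $s=\zeta/(32L^4)$ now yields
\[ \Pr\left[\|\z\|^2\le(1-\zeta)d\right]\le\exp\left(-s\zeta d+16L^4s^2d\right)=\exp(-2c\zeta^2d). \]
There are fewer than $n^2\le\exp(c\zeta^2d)$ pairs. So with probability at least $1-\exp(-c\zeta^2d)$, every off-diagonal entry is at most $e^{-a(1-\zeta)d}\le1/n$, and then~\eqref{eqn:rows} gives $\|K_g\|\le1+(n-1)/n<2$.
\end{proof}

\begin{remark}
The threshold $\frac{\log n}{d}$ in Part c) cannot be lowered by a constant factor. Suppose that $\E\|\x_i-\x_j\|^2=d$ for $i\ne j$ and that $a\le(1-\epsilon)\frac{\log n}{d}$ with $0<\epsilon<1$. By Markov's inequality, $n^{-2}\sum_{i,j}\|\x_i-\x_j\|^2\le(1+\epsilon)d$ with probability at least $\epsilon/(1+\epsilon)$. On this event,~\eqref{eqn:jensen} gives $\|K_g\|\ge n^{\epsilon^2}$.
\end{remark}

\paragraph{Sharper Bound for the Polynomial Kernel.} Both theorems of~\cite{KR15} are now proved, and we turn to the improvement announced there. For independent vectors, a typical inner product has size $\sqrt d$ rather than $d$. Row sums can detect this, because the entries of row $i$ are independent once $\x_i$ is fixed.

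\begin{theorem}\label{thm:sharp}
Let $\x_1,\dots,\x_n\in\R^d$ be independent and $L$-subgaussian. With probability at least $1-2e^{-d}$,
\[ \|K_p\|\le2^p|a|^p\left(R^p+(pL^2R)^{p/2}n\right)+2^{p-1}|b|^pn. \]
If $n\le\exp(C_1d)$, this is at most $C^p|a|^p(d^p+(pd)^{p/2}n)+2^{p-1}|b|^pn$, where $C$ depends only on $L$ and $C_1$.
\end{theorem}
\begin{proof}
Replacing $\x_i$ by $\x_i/L$ and $a$ by $aL^2$, we may assume that $L=1$.

Let $p\ge2$. Fix $i$, condition on $\x_i$, and write $\x_i=\|\x_i\|\vv$ with $\|\vv\|=1$. The variables $\xi_j=\min\{|\langle\vv,\x_j\rangle|,\sqrt R\}$, $j\ne i$, are independent and satisfy $\E e^{\xi_j^2}\le2$. Let $s=R^{1-p/2}/2$, so that $s\xi_j^p\le\xi_j^2/2$. For $t\ge0$ we have $e^t\le1+te^t$ and $t^pe^{-t^2/2}\le(p/e)^{p/2}\le p^{p/2}/2$. Therefore
\[ \E e^{s\xi_j^p}\le1+s\,\E\left[\xi_j^pe^{\xi_j^2/2}\right]\le1+sp^{p/2}\le\exp(sp^{p/2}), \]
and Markov's inequality gives
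\[ \Pr\Big[\sum_{j\ne i}\xi_j^p>p^{p/2}n+R^{p/2}\Big]\le\exp(-sR^{p/2})=e^{-R/2}\le e^{-d}/n. \]
By a union bound and Lemma~\ref{lem:norm}, with probability at least $1-2e^{-d}$ this event occurs for no $i$, and $\|\x_j\|^2\le R$ for all $j$. Then the truncation has no effect, and for every $i$,
\[ \sum_j|\langle\x_i,\x_j\rangle|^p\le R^p+R^{p/2}\left(p^{p/2}n+R^{p/2}\right)\le2\left(R^p+(pR)^{p/2}n\right). \]
The claim follows from~\eqref{eqn:rows} and $|(K_p)_{ij}|\le2^{p-1}(|a|^p|\langle\x_i,\x_j\rangle|^p+|b|^p)$.

Let $p=1$, and let $X$ be the matrix with rows $\x_i$, so that $\|K_1\|\le|a|\|X\|^2+|b|n$. By independence, $\E\exp(\|X\uu\|^2)\le2^n$ for each $\uu\in B$. Applying~\eqref{eqn:ball} to $f(\uu)=\exp(\|X\uu\|^2)$, with $\vv$ a top right singular vector of $X$, gives $\E\exp(\|X\|^2/4)\le2^{n+d}$. So with probability at least $1-e^{-d}$ we have $\|X\|^2\le4(n+2d)\le2(R+\sqrt R\,n)$, as required.
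\end{proof}

\begin{remark}
For each fixed $p$, this is the bound announced in~\cite{KR15}. The factor $p^{p/2}$ is not displayed there, but it is necessary. Take standard Gaussian vectors, $a=1$, $b=0$, a fixed even $p$, and $n=d^p\to\infty$. An off-diagonal entry has mean $(p-1)!!\,\E\|\x_1\|^p\ge(p-1)!!\,d^{p/2}$ and variance $O(d^p)$. Entries with disjoint index pairs are independent, so the average off-diagonal entry has variance $O(d^p/n)$. Chebyshev's inequality and~\eqref{eqn:rows} give $\|K_p\|\ge\frac12(p-1)!!\,d^{p/2}n$ with probability tending to $1$, and $(p-1)!!\ge(p/2)!\ge(p/(2e))^{p/2}$.
\end{remark}

\section{Application: Reconstruction from Kernel Ridge Regression Coefficients}\label{sec:private}
We recall the setting of~\cite{KR15}. A database holds public vectors $\x_1,\dots,\x_n$ and a vector of sensitive bits $\y\in\{0,1\}^n$. For a positive semidefinite kernel matrix $K$ and a regularization parameter $\lambda>0$, the kernel ridge regression coefficients are $\alpha^\star=(K+\lambda\mathbb{I}_n)^{-1}\y$. A mechanism publishes some $\tilde\alpha$ with $\|\tilde\alpha-\alpha^\star\|_\infty\le\beta$.

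\paragraph{Reconstruction Attack.} The attacker rounds each coordinate of $(K+\lambda\mathbb{I}_n)\tilde\alpha$ to the nearer of $0$ and $1$. The attack and its analysis are from~\cite{KR15}. Our only change is to use Theorem~\ref{thm:sharp}, which replaces their $d^pn$ by $d^p+d^{p/2}n$.

\begin{proposition}
Fix $L$, $C_1$, and a polynomial kernel with $a,b\ge0$. Let $\x_1,\dots,\x_n\in\R^d$ be independent and $L$-subgaussian, with $n\le\exp(C_1d)$, and let $\beta=o\big(1/(d^p+d^{p/2}n+\lambda)\big)$. With probability at least $1-2e^{-d}$ over the public vectors, the attack recovers all but $o(n)$ bits of every $\y\in\{0,1\}^n$.
\end{proposition}
\begin{proof}
The vector $(K_p+\lambda\mathbb{I}_n)\tilde\alpha-\y=(K_p+\lambda\mathbb{I}_n)(\tilde\alpha-\alpha^\star)$ has squared length at most $(\|K_p\|+\lambda)^2\beta^2n$, and each wrong bit contributes at least $1/4$ to this squared length. By Theorem~\ref{thm:sharp}, $(\|K_p\|+\lambda)\beta=o(1)$ with the stated probability.
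\end{proof}

For the Gaussian kernel, under the hypotheses of Theorem~\ref{thm:rbf}~c), the same argument recovers the noise level $o(1/(2+\lambda))$ of~\cite{KR15}.

\end{document}
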